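# A Spectrally Adaptive Proximal Conjugate Gradient Method for Composite Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated proximal gradient methods are the standard tools for minimizing a convex quadratic plus a convex regularizer. Their guarantees, with or without restart, involve only the extreme eigenvalues of the Hessian. Without a regularizer, the conjugate gradient method does much better: a large outlying eigenvalue costs one iteration, and a small one has a cost that is only logarithmic in its size. This paper shows that both properties survive an arbitrary convex regularizer or constraint. We propose a deterministic proximal conjugate gradient method that uses two Hessian products per step and needs no spectral information. Its rate is that of a restarted accelerated method in which the largest eigenvalues are removed and each small eigenvalue is charged only twice. If the eigenvalues decay like $j^{-\alpha}$, its cost function rate is $O(N^{-2-\alpha})$, which is optimal. For general bounds on the ordered eigenvalues, we prove that its number of products is optimal among deterministic methods up to a logarithmic factor, and up to a constant in several main cases.

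## 1 Introduction

Many large problems in imaging, statistics and mechanics minimize a convex quadratic function plus a convex regularizer or constraint. Products with the Hessian $Q$ often dominate their cost. The usual solvers are FISTA [1] and the proximal optimized gradient method (POGM) [2]. OptISTA [3] and Prox-ITEM [4] attain the exact minimax bounds when the smooth term is a general convex or strongly convex function. All of these guarantees depend on $Q$ only through its extreme eigenvalues.

Adaptive restart [5] aims to exploit curvature that is not known in advance. Kim and Fessler [6] designed restart rules for the optimized gradient method by following each eigen-mode of a quadratic, treating separately the modes of the largest and the smallest eigenvalues. They remarked that no single choice of coefficients seems best for every mode. They then applied their rules heuristically to sparse regression and box-constrained quadratic programs. The mode analysis does not extend to those problems, because the proximity operator mixes the modes.

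Without a regularizer, the conjugate gradient method (CG) adapts to all modes at once [7, 8]. Its analysis uses polynomials in $Q$, so it too fails once a proximity operator is present.

This paper develops a mode-by-mode theory for composite problems. We propose a proximal conjugate gradient method (PCGM) that equals CG when there is no regularizer. For **every** convex regularizer, it reduces the cost function gap by a factor $\varepsilon$ using

$$
O\Big(\inf_{0<\mu\le L}\Big\{\#\{j:\lambda_j>L\}+\sqrt{L/\mu}\,\Big(\ln\frac1\varepsilon+\sum_{\lambda_j<\mu}\ln\frac{\mu}{\lambda_j}\Big)\Big\}\Big)
$$

products with $Q$, where $\lambda_j>0$ are the eigenvalues of $Q$. This is the classical outlier bound for CG, and the hidden constant is absolute. We also prove a bound for singular $Q$, and nearly matching lower bounds.

These results count products with $Q$. PCGM stores $O(k)$ vectors after $k$ steps, and each step solves two convex subproblems that do not access $Q$. We assume that these are solved exactly.

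Sec. 2 states the problem and reviews existing methods. Sec. 3 presents PCGM, and Sec. 4 analyzes it. Sec. 5 proves the lower bounds. Sec. 6 gives examples, and Sec. 7 concludes.

## 2 Problem and Methods

### 2.1 Composite Quadratic Problem

We consider

$$
\min_{x\in\mathbb R^d}\Big\{F(x):=\tfrac12x^\top Qx-p^\top x+\phi(x)\Big\}\tag{M}
$$

under the following conditions:

- $Q$ is symmetric positive semidefinite and is accessed only through products $v\mapsto Qv$.
- $\phi$ is a known closed proper convex function.
- The set $X_*$ of minimizers is nonempty and bounded.

Let $F_*$ be the minimum value. One product moves a starting point in $\operatorname{dom}\phi$ to the origin, so we start at $0\in\operatorname{dom}\phi$.

We list the eigenvalues of $Q$ twice, as $L_1\ge L_2\ge\cdots$ and as $\mu_1\le\mu_2\le\cdots$. With $\ln_+t:=\ln\max\{t,1\}$, define

$$
r(L):=\#\{j:L_j>L\},\qquad \Gamma(\mu):=\sum_j\ln_+\frac{\mu}{\mu_j},
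$$

$$
K(\varepsilon;\mu,L):=r(L)+\sqrt{L/\mu}\,\Big(\ln\frac1\varepsilon+\Gamma(\mu)\Big),\qquad K(\varepsilon):=\inf_{0<\mu\le L}K(\varepsilon;\mu,L).
$$

Throughout, $0<\varepsilon\le10^{-3}$. We write $\|v\|_Q^2=v^\top Qv$, and $\operatorname{dist}_Q$ for distance in this seminorm.

### 2.2 Review of Existing Methods

Table 1 compares worst-case guarantees.

**Table 1.** Order of the number of products that reduce $F-F_*$ by a factor $\varepsilon$ when $Q\succ0$, omitting additive terms logarithmic in $L_1/\mu_1$.

| Method | Regularizer | Products |
|---|---|---|
| Accelerated proximal gradient [4, 9, 10] | any | $\sqrt{L_1/\mu_1}\,\ln(1/\varepsilon)$ |
| Active-set CG [13] | bounds | $(L_1/\mu_1)\ln(1/\varepsilon)$ |
| Randomized low-rank model with restarted FISTA | any | $r(L)\ln d+\sqrt{L/\mu_1}\,\ln(1/\varepsilon)$ |
| CG [7] | none | $K(\varepsilon)$ |
| **PCGM** | **any** | $K(\varepsilon)$ |

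The schemes in [9, 10] attain the first row without knowing $\mu_1$, whereas the heuristic gradient restart test may never be triggered [11]. Active-set versions of CG go back to Polyak [12].

The closest earlier work concerns large eigenvalues. Randomized Nyström preconditioning removes them for linear systems [14] and within ADMM [15], and polynomial preconditioners also exploit them [16]. The third row of Table 1 is what one gets by computing a low-rank model with block Krylov iteration [17] and moving it into the proximal term. This approach needs randomization and a target rank, and it still pays $\mu_1^{-1/2}$ for a single small eigenvalue.

Quasi-Newton methods have explicit superlinear rates, but their onset depends on the dimension [18, 19]. We know of no earlier bound of order $K(\varepsilon)$ for general $\phi$.

## 3 Proposed Proximal Conjugate Gradient Method

Suppose that $QV$ is known for an orthonormal basis $V$ of a subspace $S$. Then so is the convex lower model

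$$
F_S(x):=F(x)-\tfrac12\operatorname{dist}_Q(x,S)^2=\phi(x)-p^\top x+\tfrac12x^\top QV(V^\top QV)^\dagger V^\top Qx .
$$

Alg. 1 minimizes this model with a penalty for leaving $S$, and then enlarges $S$ by two vectors.

> **Algorithm 1 (PCGM).** Input: $\gamma_1>0$. Set $S_0=\{0\}$ and $y_0=0$. For $k\ge1$:
>
> 1. $x_k\in\arg\min_x\big\{F_{S_{k-1}}(x)+\frac{\gamma_k}{2}\operatorname{dist}(x,S_{k-1})^2\big\}$.
> 2. Find $u_k,v_k\in x_k+S_{k-1}$ with $u_k\perp S_{k-1}$ and $Qv_k\perp S_{k-1}$. If $u_k=0$, stop and return $x_k$.
> 3. $S_k=S_{k-1}+\operatorname{span}\{v_k,Qv_k\}$.
> 4. $y_k\in\arg\min_{x\in S_k}F(x)$.
> 5. If $\|v_k\|_Q^2\le\gamma_k\|u_k\|^2$, set $\gamma_{k+1}=\gamma_k/2$. Otherwise set $\gamma_{k+1}=2\gamma_k$.
> 6. *(Optional reset, for $Q\succ0$.)* If $k$ is a power of two, replace $\gamma_{k+1}$ by $\min\{\|x\|_Q^2:x\in S_k,\ \|x\|=1\}$.

Each step needs two products, $Qx_k$ and $Q(Qv_k)$. The vectors $u_k$ and $v_k$ are the residuals of projecting $x_k$ onto $S_{k-1}$ in the two inner products.

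With $V$ a basis of $S_{k-1}$, the quadratic in line 1 has Hessian

$$
B_k=QV(V^\top QV)^\dagger V^\top Q+\gamma_k(I-VV^\top).
$$

This is the multi-secant BFGS update [20] of $\gamma_kI$. Line 1 is therefore a proximal step in a low-rank modification of the Euclidean metric; see [21] for the computation of such steps. Line 5 is the usual doubling and halving rule [9].

Both subproblems have solutions. Indeed, $B_kw=0$ implies $w\in S_{k-1}$ and $Qw=0$. A recession direction of either subproblem would thus be a recession direction of $F$, and $F$ has none because $X_*$ is nonempty and bounded.

If $\phi=0$ and $Q\succ0$, line 1 gives $\gamma_ku_k=p-Q(x_k-v_k)$ with $x_k-v_k\in S_{k-1}$. By induction, $S_k=\operatorname{span}\{p,Qp,\dots,Q^{2k-1}p\}$. Hence $y_k$ is the $2k$th CG iterate, whatever the values of $\gamma_k$.

## 4 Analysis of PCGM

Call step $k$ *successful* if $\|v_k\|_Q^2\le\gamma_k\|u_k\|^2$. Call it *$L$-good* if it is successful and $\gamma_k\le2L$.

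Sec. 4.1 shows that $L$-good steps act like accelerated steps with Lipschitz constant of order $L$. Sec. 4.2 counts them, and Sec. 4.3 treats the small eigenvalues. The number $L$ appears only in the analysis.

### 4.1 Progress From Any Iterate

Optimality in line 1 gives $-\gamma_ku_k\in\partial F_{S_{k-1}}(x_k)$. Since $F\ge F_{S_{k-1}}$ and $\langle u_k,x_k\rangle=\|u_k\|^2$, every $x$ satisfies

$$
F(x)\ge\ell_k-\gamma_k\langle u_k,x\rangle,\qquad \ell_k:=F(x_k)-\tfrac12\|v_k\|_Q^2+\gamma_k\|u_k\|^2 .\tag{1}
$$

If $u_k=0$, then $\|v_k\|_Q=0$, and (1) shows that $x_k$ is optimal. All bounds below then hold trivially, so we assume that the method has not stopped.

The next lemma adapts the orthogonality argument for subspace minimization of smooth functions [22, 23]. It shows that every iterate can serve as a restart point in the analysis, although the method never restarts.

**Lemma 4.1.** *Suppose that steps $i+1,\dots,k$ include at least $n\ge1$ $L$-good steps. Then every $x$ with $F(x)<F(y_k)$ satisfies*

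$$
\frac1{F(y_k)-F(x)}-\frac1{F(y_i)-F(x)}\ge\frac{n^2}{4L\operatorname{dist}(x,S_i)^2}.\tag{2}
$$

*In particular,*

$$
F(y_k)-F_*\le\frac{4L\operatorname{dist}(y_i,X_*)^2}{n^2}.\tag{3}
$$

*Proof.* For $i\le j\le k$, let $G_j=F(y_j)-F(x)$. These numbers are positive and nonincreasing.

Fix an $L$-good step $j$ and put $\delta=\ell_j-F(y_j)$. Inequality (1) at $y_{j-1}$ gives $\ell_j\le F(y_{j-1})$. Success and $x_j\in S_j$ give $F(y_j)\le F(x_j)\le\ell_j-\frac{\gamma_j}2\|u_j\|^2$. Thus

$$
0<\tfrac{\gamma_j}2\|u_j\|^2\le\delta\le G_{j-1}-G_j .
$$

Let $c_j=\langle u_j,x\rangle/\|u_j\|$. Inequality (1) at $x$ gives $\gamma_j\|u_j\|c_j\ge G_j+\delta$. Squaring yields $2\gamma_j\delta c_j^2\ge(G_j+\delta)^2$. Hence

$$
\frac1{4Lc_j^2}\le\frac{\delta}{(G_j+\delta)^2}\le\frac1{G_j}-\frac1{G_j+\delta}\le\frac1{G_j}-\frac1{G_{j-1}} .
$$

The vectors $u_j$ with $j>i$ are orthogonal to each other and to $S_i$, so $\sum_jc_j^2\le\operatorname{dist}(x,S_i)^2$. Sum over $n$ good steps and use $\sum c_j^{-2}\ge n^2/\sum c_j^2$ to get (2). For (3), take the point $x\in X_*$ nearest to $y_i\in S_i$. ∎

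### 4.2 The Modes of the Largest Eigenvalues

Adding $Qv_k$ to the subspace in line 3 ensures that each large eigenvalue is met at most once, regardless of its size.

**Lemma 4.2.** *For every $L>0$, at most $r(L)$ steps satisfy $\|v_k\|_Q^2>L\|u_k\|^2$.*

*Proof.* For $i<k$, both $v_i$ and $Qv_i$ lie in $S_{k-1}$, which is orthogonal to $Qv_k$. Therefore $v_i^\top(Q^2-LQ)v_k=0$.

Since $v_k-u_k\in S_{k-1}$, we have $\|v_k\|_Q^2=\langle Qv_k,u_k\rangle\le\|Qv_k\|\,\|u_k\|$. If $\|v_k\|_Q^2>L\|u_k\|^2$, it follows that $\|Qv_k\|^2>L\|v_k\|_Q^2$.

On the vectors $v_k$ from such steps, the quadratic form of $Q^2-LQ$ is thus diagonal with positive entries. Their number is at most the number of positive eigenvalues of $Q^2-LQ$, which is $r(L)$. ∎

Define $b(\gamma,L):=\lceil|\log_2(\gamma/L)|\rceil$.

**Lemma 4.3.** *Suppose that no reset occurs between steps $i+1$ and $k$, and that $k-i\ge2n+2r(L)+b(\gamma_{i+1},L)$. Then at least $n$ of the steps $i+1,\dots,k$ are $L$-good.*

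*Proof.* Let $e_j=\lfloor\log_2(\gamma_j/L)\rfloor$, with $e_{k+1}$ taken before any reset. Each step changes $|e_j|$ by one, and $|e_{i+1}|\le b(\gamma_{i+1},L)$. Because $|e_{k+1}|\ge0$, at least $n+r(L)$ steps increase $|e_j|$.

Such a step is either a failure with $\gamma_j\ge L$ or a success with $\gamma_j<2L$. Lemma 4.2 allows at most $r(L)$ steps of the first kind, and those of the second kind are $L$-good. ∎

Combining Lemma 4.3 with (3) gives our first rate. It does not require $Q$ to be invertible.

**Theorem 4.4.** *Run PCGM without resets. For all $L>0$ and $n\ge1$,*

$$
F(y_k)-F_*\le\frac{4L\operatorname{dist}(0,X_*)^2}{n^2}\qquad\text{whenever } k\ge2n+2r(L)+b(\gamma_1,L).
$$

### 4.3 The Modes of the Smallest Eigenvalues

By (3) and strong convexity, each block of $n$ good steps multiplies the gap by at most $8L/(\mu_1n^2)$. Up to a constant, this is the fixed restart rate in [6, Sec. 4.1].

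The next theorem shows that the successive blocks may instead be charged $\mu_1,\mu_1,\mu_2,\mu_2,\dots$. Determinants have been used before to measure the progress of CG and quasi-Newton methods [18, 24]. Here we apply them to differences of iterates that are two blocks apart.

**Theorem 4.5.** *Let $H\succ0$ have eigenvalues $\eta_1\le\dots\le\eta_d$, and suppose that $F-\frac12\|\cdot\|_H^2$ is convex on $\{x:F(x)\le F(y_i)\}$. Let $s,n\ge1$, and suppose that steps $i+1,\dots,k$ include at least $2sn$ $L$-good steps. Then either $y_k$ is optimal, or $s\le d$ and*

$$
F(y_k)-F_*\le\prod_{j=1}^{s}\Big(\frac{8L}{\eta_jn^2}\Big)^2\,\big(F(y_i)-F_*\big).\tag{4}
$$

When $Q\succ0$, one may always take $H=Q$ and $\eta_j=\mu_j$. Other choices of $H$ capture curvature that is local or that comes from $\phi$.

*Proof.* Assume that $F(y_k)>F_*$. Choose $i=k_0<k_1<\dots<k_{2s}=k$ so that each block $(k_{l-1},k_l]$ contains at least $n$ good steps. Put $z_l=y_{k_l}$ for $0\le l\le2s$, and take $z_{2s+1}\in X_*$. Let

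$$
D_l=F(z_{l-1})-F(z_l),\qquad l=1,\dots,2s+1 .
$$

The last of these is $F(y_k)-F_*>0$. The others are positive by (2) with $x=z_{2s+1}$.

For $1\le l\le2s$, set $w_l=z_{l+1}-z_{l-1}$. Apply (2) to block $l$ with $x=z_{l+1}$. Its left side equals $D_l/\big(D_{l+1}(D_l+D_{l+1})\big)$. Since $z_{l-1}\in S_{k_{l-1}}$, we obtain

$$
\operatorname{dist}(w_l,S_{k_{l-1}})^2\ge\frac{n^2D_{l+1}(D_l+D_{l+1})}{4LD_l}.\tag{5}
$$

The point $z_{l+1}$ minimizes $F$ over a subspace that contains $z_{l-1}$. Strong convexity along the segment between them gives

$$
\|w_l\|_H^2\le2(D_l+D_{l+1}).\tag{6}
$$

Fix a parity, and let $W$ be the $d\times s$ matrix whose columns are the $w_l$ with $l$ of that parity. All columns that precede $w_l$ lie in $S_{k_{l-1}}$. Gram–Schmidt orthogonalization therefore gives

$$
\det(W^\top W)\ge\prod_l\operatorname{dist}(w_l,S_{k_{l-1}})^2>0,
$$

and in particular $s\le d$. Hadamard's inequality gives $\det(W^\top HW)\le\prod_l\|w_l\|_H^2$.

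The ratio $\det(W^\top HW)/\det(W^\top W)$ is the determinant of the compression of $H$ to the range of $W$. By Cauchy interlacing, it is at least $\eta_1\cdots\eta_s$. With (5) and (6), this yields

$$
\eta_1\cdots\eta_s\le\Big(\frac{8L}{n^2}\Big)^s\prod_{l\text{ of the chosen parity}}\frac{D_l}{D_{l+1}} .
$$

Multiply the inequalities for the two parities. The product telescopes to $D_1/D_{2s+1}$, and $D_1\le F(y_i)-F_*$. This proves (4). ∎

### 4.4 Overall Complexity

**Theorem 4.6.** *Let $Q\succ0$, and let $\phi$ be any closed proper convex function. PCGM reaches $F(y_k)-F_*\le\varepsilon(F(0)-F_*)$ within*

- *(a) $23K(\varepsilon;\mu,L)+b(\gamma_1,L)$ steps for every $0<\mu\le L$, if run without resets;*
- *(b) $100K(\varepsilon)$ steps for every $\gamma_1>0$, if run with resets.*

*Proof.* Fix $0<\mu\le L$ and write $K=K(\varepsilon;\mu,L)$. Take

$$
n=\big\lceil\sqrt{8eL/\mu}\,\big\rceil,\qquad s=\big\lceil\Gamma(\mu)+\tfrac12\ln(1/\varepsilon)\big\rceil .
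$$

With $H=Q$, the product in (4) is at most $e^{2\Gamma(\mu)-2s}\le\varepsilon$. Hence $2sn$ good steps suffice.

We have $n\le5.7\sqrt{L/\mu}$ and $s\le\Gamma(\mu)+\ln(1/\varepsilon)$, so $4sn+2r(L)\le23K$. Lemma 4.3 now proves (a).

For (b), let $k$ be the least power of two with $k\ge25K$. The method has not stopped, so $\dim S_k\ge k>r(L)$. By the Courant–Fischer theorem, the reset after step $k$ gives $\mu_1\le\gamma_{k+1}\le L$. Therefore

$$
b(\gamma_{k+1},L)\le1+\log_2(L/\mu)+\Gamma(\mu)/\ln2\le2K .
$$

By Lemma 4.3, steps $k+1,\dots,2k$ include $2sn$ good steps, and $2k<100K$. Take the infimum over $(\mu,L)$. ∎

## 5 Lower Complexity Bounds

We generalize the usual class $\mu I\preceq Q\preceq LI$ by bounding every eigenvalue. In this section, $0\le\mu_1\le\mu_2\le\cdots$ and $L_1\ge L_2\ge\cdots>0$ are infinite sequences with $4\mu_i\le L_j$ for all $i,j$.

Let $\mathcal Q$ contain the symmetric matrices, of any order, whose $j$th smallest eigenvalue is at least $\mu_j$ and whose $j$th largest is at most $L_j$ for every $j$. Define $r$, $\Gamma$ and $K$ from these sequences as in Sec. 2.1. The upper bounds of Sec. 4 then hold throughout $\mathcal Q$.

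The factor $4$ costs little. Given a matrix and a pair $\mu\le L$, the bounds $\min\{\mu_j,\mu\}/4$ and $\max\{L_j,L\}$, continued by $\mu/4$ and $L$, are admissible. They define a class that contains the matrix and has $K(\varepsilon)$ at most twice the matrix's $K(\varepsilon;\mu,L)$.

A *method* is any deterministic procedure that knows both sequences, $p$ and $\phi$, makes $N$ products with $Q$, and returns a point $\hat x$. We set $n:=N+2$.

### 5.1 Hard Instances

For nodes $0<\theta_1<\dots<\theta_m$, let

$$
\omega_i:=\prod_{j\ne i}\frac{\theta_j}{\theta_j-\theta_i},\qquad\Lambda:=\sum_i|\omega_i| .
$$

The next lemma combines Greenbaum's worst case for CG [25] with Nemirovsky's resisting oracle [26].

**Lemma 5.1.** *Suppose that $m\ge n$ and $\mu_j\le\theta_j\le L_m$ for $1\le j\le m$. For every method there is an instance with $\phi=0$ and $Q\in\mathcal Q$, whose minimizer $x_*\neq0$ is unique, such that*

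$$
F(\hat x)-F_*\ge\Lambda^{-2}\big(F(0)-F_*\big)\ge\tfrac12\Lambda^{-2}\theta_1\|x_*\|^2 .
$$

*Proof.* Let $\Theta=\operatorname{diag}(\theta_i)$, $\hat p_i=\sqrt{\theta_i|\omega_i|}$ and $\hat f(x)=\frac12x^\top\Theta x-\hat p^\top x$. Then $\hat f(0)-\hat f_*=\Lambda/2$.

Let $\mathcal K_j=\operatorname{span}\{\hat p,\dots,\Theta^{j-1}\hat p\}$. For $x\in\mathcal K_{m-1}$, there is a polynomial $P$ of degree at most $m-1$ with $P(0)=1$ and

$$
\hat f(x)-\hat f_*=\tfrac12\sum_i|\omega_i|P(\theta_i)^2 .
$$

Lagrange interpolation gives $\sum_i\omega_iP(\theta_i)=1$. By the Cauchy–Schwarz inequality, $\hat f(x)-\hat f_*\ge1/(2\Lambda)$.

Take $d=2m$ and, for an isometry $U:\mathbb R^m\to\mathbb R^d$, set

$$
Q=L_dI+U(\Theta-L_dI)U^\top,\qquad p=U\hat p .
$$

The eigenvalues of $Q$ are the nodes and $m$ copies of $L_d$. Only $\theta_1,\dots,\theta_{j-1}$ can be below $\mu_j$. No eigenvalue exceeds $L_m$, and at most $m$ exceed $L_d$. Hence $Q\in\mathcal Q$.

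We build $U$ on the spaces $\mathcal V_j=\mathcal K_{j+1}$, which satisfy $\Theta\mathcal V_{j-1}\subset\mathcal V_j$. First fix $U$ on $\mathcal V_0$. When the method submits its $j$th vector $q_j$, extend $U$ from $\mathcal V_{j-1}$ to $\mathcal V_j$, sending the new direction to a vector orthogonal to $q_1,\dots,q_j$. Finally put $q_{N+1}=\hat x$ and extend $U$ to $\mathbb R^m$ in the same way. There is room because $d\ge m+N+1$.

This gives $U^\top q_j\in\mathcal V_{j-1}$ for every $j$. Each answer $Qq_j$ thus depends only on the part of $U$ already fixed, and the construction is consistent. Moreover $U^\top\hat x\in\mathcal K_{m-1}$, $F(\hat x)\ge\hat f(U^\top\hat x)$ and $F_*=\hat f_*$. This proves the first inequality. The second holds because $x_*=U\Theta^{-1}\hat p$. ∎

We will use the $n$ Chebyshev nodes

$$
\mu+(L-\mu)\sin^2\frac{l\pi}{2(n-1)}\ \ge\ \max\Big\{\mu,\frac{Ll^2}{n^2}\Big\},\qquad l=0,\dots,n-1 .\tag{7}
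$$

On these nodes, the shifted Chebyshev polynomial of degree $n-1$ alternates between $\pm1$ with the same signs as the $\omega_i$. Therefore

$$
\Lambda=\Lambda_C:=\cosh\big(2(n-1)\operatorname{artanh}\sqrt{\mu/L}\big).\tag{8}
$$

If $\mu=L/n^2$, then $\Lambda_C^2\le\cosh^22<15$.

### 5.2 Near-Optimality of PCGM

**Theorem 5.2.** *Let $\phi=0$.*

*(a) If all $\mu_j=0$, every method has an instance in $\mathcal Q$ with*

$$
F(\hat x)-F_*\ge\frac{L_n\|x_*\|^2}{30n^2}>0 .
$$

*(b) Let $\mu_1>0$, and let $t\le\infty$ be the number of indices $j$ with $\mu_j<\sup_i\mu_i$. If a method guarantees $F(\hat x)-F_*\le\varepsilon(F(0)-F_*)$ on $\mathcal Q$, then*

$$
K(\varepsilon)\le\big(52+16\ln_+\min\{t,n\}\big)\,n .
$$

*(c) If, in addition, $\mu_j/j^\alpha$ is nonincreasing for some $\alpha\ge0$, then $K(\varepsilon)\le(50+2\alpha)n$.*

Part (a) matches Theorem 4.4 with $L=L_n$, up to constants and the term $b(\gamma_1,L_n)$.

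By part (b), the count in Theorem 4.6(b) is always within a factor $O(\ln n)$ of the best possible. It is within a constant factor for arbitrary $(L_j)$ when there are boundedly many small outliers or, by part (c), when the $\mu_j$ follow a power law. In this sense, allowing an arbitrary regularizer does not raise the complexity.

*Proof.* Part (a) is Lemma 5.1 with the nodes (7) on $[L_n/n^2,L_n]$. We prove (b) and (c) in three steps.

*Choice of nodes.* Let $L=L_{2n}$, so that $r(L)<2n$. Let $J$ be the largest $j\le2n$ with $\mu_j>Lj^2/(4n^2)$, or $J=0$ if there is none. Since $\mu_j\le L/4$, we have $J<n$. Define

$$
a=\min\{J+1,\,n/2\}\ge1,\qquad\mu=\frac{La^2}{n^2},\qquad\tilde\mu=\frac{LJ^2}{4n^2}\le\mu .
$$

Let $s$ be the number of indices $j$ with $2j^8\mu_j\le\tilde\mu$. Then $s\le J$. Take $\theta_j=j^4\mu_j\le\mu/2$ for $j\le s$, followed by the $n$ nodes (7) on $[\mu,L]$.

There are $m=s+n\le2n$ nodes, all at most $L\le L_m$. We check that $\theta_j\ge\mu_j$, which is clear for $j\le s$.

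- For $s<j\le2J+2$, we have $\theta_j\ge\mu\ge\mu_{2J+2}$. The last inequality follows from the definition of $J$ if $a=J+1$, and from $\mu=L/4$ otherwise.
- For $j>2J+2$, the index $l=j-s-1$ in (7) is at least $j/2$. Hence $\theta_j\ge Lj^2/(4n^2)\ge\mu_j$.

Lemma 5.1 now gives $\Lambda\ge\varepsilon^{-1/2}$. If $J=0$, then $s=0$ and $\mu=L/n^2$, so $\Lambda^2<15$, a contradiction. Thus $J\ge1$ and $a\le2J$.

*Estimate of $\Lambda$.* Put $B=\sum_{j\le s}\ln\big(\mu/(2\theta_j)\big)\ge0$. By (8) and $a/n\le1/2$,

$$
\sum_{i>s}|\omega_i|\le\Lambda_C\prod_{j\le s}\frac{\theta_j}{\mu-\theta_j}\le e^{3a-B}.\tag{9}
$$

Now fix $i\le s$. By (7),

$$
\sum_{j>s}\frac1{\theta_j}\le\frac1\mu\Big(1+\int_0^\infty\min\{1,a^2/x^2\}\,dx\Big)\le\frac{3a}\mu .
$$

Also $\theta_i\le\mu/2$ and $\theta_i\le\sqrt{\mu\mu_i}$. Using $(1-x)^{-1}\le e^{2x}$ on $[0,\frac12]$, we obtain

$$
\prod_{j>s}(1-\theta_i/\theta_j)^{-1}\le e^{6a\theta_i/\mu}\le e^{6n\sqrt{\mu_i/L}} .
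$$

For $j<i$ we have $\theta_i/\theta_j-1\ge(\mu_i/\mu_j)(i^4/j^4-1)$. For $i<j\le s$ we have $1-\theta_i/\theta_j\ge1-i^4/j^4$. Euler's sine product gives $\prod_{j\ge1,\,j\ne i}|1-i^2/j^2|=\frac12$, and omitting the factors with $j>s$ increases this product. Since $1+i^2/j^2\ge2$ for $j<i$, it follows that

$$
\prod_{j\le s,\,j\ne i}|1-\theta_i/\theta_j|\ge2^{i-2}e^{\Gamma(\mu_i)} .
$$

Consequently,

$$
|\omega_i|\le2^{2-i}\exp\big(6n\sqrt{\mu_i/L}-\Gamma(\mu_i)\big).\tag{10}
$$

*Comparison with $K$.* The coefficients in (9) and (10) sum to at most $5$, and $\Lambda\ge\varepsilon^{-1/2}\ge5\varepsilon^{-1/4}$. So one of the exponents in (9) and (10) is at least $\frac14\ln(1/\varepsilon)$.

If this happens in (10) for some $i$, then $K(\varepsilon;\mu_i,L)\le2n+24n$, and both claims follow.

Otherwise it happens in (9), and $\ln(1/\varepsilon)+B\le12a\le24J$. Every nonzero term of $\Gamma(\tilde\mu)$ has $\mu_j<\tilde\mu<\mu_J$, so $j<J$ and $j\le t$. Such a term is at most $\ln(\mu/(2\theta_j))+\ln(2j^4)$ if $j\le s$, and at most $\ln(2j^8)$ if $j>s$. Hence

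$$
\Gamma(\tilde\mu)\le B+J\big(\ln2+8\ln_+\min\{t,n\}\big).
$$

Substituting this into

$$
K(\varepsilon;\tilde\mu,L)\le2n+\frac{2n}J\big(\ln(1/\varepsilon)+\Gamma(\tilde\mu)\big)
$$

proves (b). For (c), use instead $\Gamma(\tilde\mu)\le\alpha\sum_{j<J}\ln(J/j)\le\alpha J$. ∎

### 5.3 Interior Gaps of the Spectrum

CG also benefits from gaps inside the spectrum. For example, it terminates in two steps if $Q$ has two distinct eigenvalues. This property does not extend to composite problems.

**Proposition 5.3.** *Let $0<\mu<L$, and let $\phi$ be the indicator of $\mathbb R^{2n}\times\{0\}\subset\mathbb R^{4n}$. For every method there is an instance whose only eigenvalues are $\mu$ and $L$, with*

$$
F(\hat x)-F_*\ge\Lambda_C^{-2}\big(F(0)-F_*\big)>0 .
$$

*Proof.* Take $\Theta$, $\hat p$ and $\mathcal K_j$ as in Lemma 5.1 for the nodes (7), with $\mathcal K_0=\{0\}$. Let $A=(\Theta-\mu I)/(L-\mu)$ and $C=(A-A^2)^{1/2}$. The matrix

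$$
\Pi=\begin{bmatrix}A&C\\C&I-A\end{bmatrix}
$$

is an orthogonal projector. The spaces $\mathcal V_j=\mathcal K_{j+1}\times C\mathcal K_j$ satisfy $\Pi\mathcal V_{j-1}\subset\mathcal V_j$.

Set $Q=\mu I+(L-\mu)U\Pi U^\top$ and $p=U(\hat p,0)$, where $U=\operatorname{diag}(U_1,U_2)$ consists of isometries $\mathbb R^n\to\mathbb R^{2n}$. Each $\mathcal V_j$ is a product space, so the construction of $U$ in Lemma 5.1 can be done in each block separately. It gives $U^\top\hat x\in\mathcal V_N$.

A feasible output $\hat x=(x',0)$ then has $U_1^\top x'\in\mathcal K_{n-1}$ and $F(\hat x)\ge\hat f(U_1^\top x')$. Since $F_*=\hat f_*$, the claim follows as before. ∎

## 6 Examples

### 6.1 Ill-Posed Inverse Problems

Suppose that $L_j\le L_1j^{-\alpha}$, as is typical when the forward operator is smoothing. Take $\gamma_1=L_1$ and $L=L_1n^{-\alpha}$ in Theorem 4.4. For any convex regularizer,

$$
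F(y_k)-F_*\le\frac{4L_1\operatorname{dist}(0,X_*)^2}{n^{2+\alpha}}\qquad\text{whenever }k\ge4n+\alpha\log_2n .
$$

Theorem 5.2(a) shows that the exponent $2+\alpha$ is optimal.

No method with coefficients fixed in advance can beat the exponent $2$ here. The class contains all scalar problems with $\phi=0$ and $Q\in(0,L_1]$, and on these such a method acts as a fixed polynomial [26]. This applies to FISTA, POGM and OptISTA.

### 6.2 Local Growth and Sparse Linear Regression

Suppose that $F(x)-F_*\ge\frac\nu2\operatorname{dist}(x,X_*)^2$ whenever $F(x)\le F_*+\delta$. This is the situation that motivates restart for sparse regression in [6], where $Q$ may be singular.

By (3), PCGM enters this region after $\lceil2\sqrt{L/\delta}\,\operatorname{dist}(0,X_*)\rceil$ good steps. Each further $\lceil4\sqrt{L/\nu}\rceil$ good steps halve the gap. By Lemma 4.3, the method therefore has the accelerated local rate for every $L$, after an additive delay of $2r(L)+b(\gamma_1,L)$ steps. It needs neither $\nu$ nor $\delta$.

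### 6.3 Constrained Quadratic Programming

Let $Q$ be the finite-difference Dirichlet Laplacian on a grid of $M^D$ points, with $D\ge2$ fixed. Let $\phi$ encode an obstacle or any other convex constraint. Then $L_1\le4D$ and $\mu_j\ge4j^{2/D}/(M+1)^2$.

For $\sigma=\ln(1/\varepsilon)\le M^D$, choose $\mu=4\sigma^{2/D}/(M+1)^2$, which gives $\Gamma(\mu)\le2\sigma/D$. By Theorem 4.6, PCGM needs

$$
O\big(M(\ln(1/\varepsilon))^{1-1/D}\big)
$$

products, compared with the bound $O(M\ln(1/\varepsilon))$ from the condition number. Thus the superlinear convergence of CG for the Poisson equation [8] persists under arbitrary convex constraints.

## 7 Conclusions

We proposed a proximal conjugate gradient method whose complexity adapts to both ends of the spectrum for every convex regularizer, without restarts or spectral information. Its number of Hessian products is nearly optimal for general bounds on the ordered eigenvalues. We also showed that interior gaps of the spectrum cannot in general be exploited once constraints are present.

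Several questions remain. Theorem 5.2(b) leaves a logarithmic gap when there are many small outliers, and our lower bounds cover only deterministic methods. Our constants are worse than those of [3, 4] when only the extreme eigenvalues matter. Finally, we have not analyzed inexact subproblem solutions or limited memory, both of which matter in practice.
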